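# THE PRICE OF HONESTY: THE EXACT WORST-CASE COST OF HOLD-OUT CERTIFICATION AGAINST DRIFT-VALID INFERENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An honest analysis of a randomized trial freezes a treatment policy before seeing the patients who certify it. We determine how many extra patients this can cost. The setting is any trial with finite sample space, known positive randomization probabilities, and finitely many policies that may be mixed at random. The benchmark is any **drift-valid** method, meaning one that stays valid when the null distribution changes in response to earlier data.

For expected log-evidence, we characterize the freezing designs that match every such method. With $m$ freezes, matching $n$ patients takes $na_m/(a_m-1)$ patients in the worst case, to within one. Here $a_m$ is the expected number of uniform variables needed for their sum to exceed $m$. One freeze therefore costs a factor $e/(e-1)\approx1.58$.

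The same constant governs power as the significance level tends to zero, with randomization probabilities bounded below. If one freeze may occur at any of $k$ prespecified looks, the worst-case power loss tends to zero above the sample ratio $1/(1-(1+1/k)^{-k})$ and to one below it. None of the upper bounds depends on the number of policies or covariate cells.

## 1 INTRODUCTION

Sample splitting is the simplest way to defend a learned treatment rule. One part of a trial proposes the rule and another part tests it. This raises a basic question: **how much evidence is lost, compared with methods that use every patient for both purposes?**

Anonymous (2027) studies this question as a contest between search and multiplicity. That paper compares select-then-certify with Bonferroni certification for independent, equally weighted Gaussian candidates. It leaves open correlated policy values, unequal masses and nuisance estimation. It also does not bound the advantage of competitors other than Bonferroni.

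We compare honest certification of mixed policies with all drift-valid methods, directly in the trial. The answer has a simple explanation. Suppose the policy learned from $t$ patients earns $g(t)$ units of log-evidence per new patient. A method that updates continuously collects the **area** $\int_0^n g$. A method that freezes at time $t$ and has $N$ patients collects the **rectangle** $(N-t)g(t)$. If every rectangle is smaller than a target $\ell$, then

$$\int_0^n g(t)\,dt<\ell\log\frac{N}{N-n}.$$

The right side equals $\ell$ when $N/n=e/(e-1)$.

Three facts turn this picture into theorems. Every drift-valid method has such a learning curve, even if it never names a policy. Every nondecreasing curve is realized, approximately and up to scale, by some trial. At small significance levels, a large enough rectangle can be recognized from the data before it is used.

Our contributions, for mixed policies in finite trials, are: **(i)** a necessary and sufficient condition for a freezing design to match all drift-valid methods in expected log-evidence; **(ii)** the resulting price of $m$ freezes, at every sample size; **(iii)** a sharp threshold for power at vanishing levels, attained by an explicit stopping rule; and **(iv)** two settings in which the power result holds against all tests, provided the treatment-blinded distribution is known.

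## 2 Relation to data splitting, betting, and online algorithms

The comparison of splitting with multiplicity correction goes back to Cox (1975). Fithian et al. (2014) and Goeman and Solari (2022) show that splitting can be improved. Kim and Ramdas (2024) compute its power loss for quadratic statistics, and Chakraborty et al. (2026) analyze it in a normal means model. Yin and Small (2026) optimize the split numerically. Jia et al. (2024) interleave policy learning and evaluation. Bastani et al. (2026) distinguish detecting that an improving policy exists from finding one. We know of no earlier exact worst-case cost over all policy classes and all drift-valid competitors.

Our tools come from testing by betting (Shafer & Vovk, 2019), and expected log-evidence is the growth criterion of Grünwald et al. (2024). Representing tests by bets is known (Ramdas et al., 2022; Koning & van Meer, 2025). So are the duality between bets and linear constraints (Larsson et al., 2025) and the averaging of online iterates (Cesa-Bianchi et al., 2004). Lemma 1 combines these ingredients.

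The constant $e/(e-1)$ is familiar from randomized ski rental (Karlin et al., 1994). One of our lower bounds uses Shamir's (1979) secret sharing.

## 3 HONEST CERTIFICATION AND ITS INFORMATION LIMITS

A **trial** has finite sets of covariates, actions and real outcomes, with at least two actions. Its randomization probabilities $\xi(a\mid x)\ge\eta>0$ are known. A **law** is any distribution $P$ of $Z=(X,A,Y)$ that respects $\xi$. We write $Pf$ for $\mathbb E_Pf(Z)$. Unless stated otherwise, patients are independent draws from one law.

Fix a baseline $\pi_0$ and finitely many policies $\pi_i$ with clinical margins $\kappa_i(x)\ge0$. The net gain of $\pi_i$ is

$$V_P(\pi_i)=\mathbb E_P\left[\frac{\pi_i(A\mid X)-\pi_0(A\mid X)}{\xi(A\mid X)}\,Y-\kappa_i(X)\right].$$

A **mixed policy** $w$ follows $\pi_i$ with probability $w_i$. It is **beneficial** if $V_P(w)=\sum_iw_iV_P(\pi_i)>0$. A law is **null** if no policy is beneficial. In particular, every **no-effect law**, under which $A$ and $Y$ are independent given $X$, is null.

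### 3.1 THE BENCHMARK

A **drifting null** is a process in which each patient's conditional distribution, given earlier patients, is a null law. A statistic $E(Z_1,\dots,Z_n)\ge0$ is a **drift-valid e-value** if its mean is at most one under every drifting null. A test $T\in[0,1]$ is drift-valid at level $\alpha$ if $T/\alpha$ is such an e-value.

This class includes betting tests. It also includes Bonferroni, PAC-Bayes and hold-out procedures built on martingale concentration bounds.

A **bet** is a function $f\ge0$ of one patient with $Qf\le1$ for every null law $Q$. Bets form a convex set containing the constant $1$. A sequence of bets is **predictable** if $f_t$ is determined by $Z_1,\dots,Z_{t-1}$.

**Lemma 1 (tests, bets and policies).**

(a) Every bet is at most $1/\eta$.

(b) Every bet $f$ has a mixed policy $w(f)$ such that $Pf>1$ implies $V_P(w(f))>0$, for every law $P$.

(c) Every drift-valid e-value satisfies $E\le\prod_{t\le n}f_t(Z_t)$ for some predictable bets.

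(d) For predictable bets with average $\bar f$, and every law $P$,

$$\mathbb E_P\Big[\mathbf 1\{V_P(w(\bar f))\le0\}\prod_{t\le n}f_t(Z_t)\Big]\le1.$$

The proof is in Appendix A.

By (c) and (d), a drift-valid test can announce $w(\bar f)$ whenever it rejects, with false-certification probability at most $\alpha$. Naming a mixed policy therefore costs nothing. The costs below come from freezing it in advance.

### 3.2 WHICH HONEST DESIGNS LOSE NO EVIDENCE

An **honest procedure** reads $N$ patients in order and may use independent randomness. At a **freeze**, it uses the patients seen so far to choose a mixed policy $w$, a block length, and a nonnegative statistic of the next block. That statistic must have mean at most one whenever the block is drawn from a law $Q$ with $V_Q(w)\le0$. Blocks do not overlap. The procedure's evidence $F$ is the product of its block statistics.

The realized sequence of blocks is a **schedule** $\sigma$. A **design** is a nonempty set of allowed schedules. Let $n_\sigma(j)$ count the patients in blocks that were frozen after at least $j$ patients had been seen.

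A design **matches $n$ patients** if the following holds in every trial. For every drift-valid e-value $E$ on $n$ patients, some honest procedure following the design satisfies

$$\mathbb E_P\log F\ge\mathbb E_P\log E\qquad\text{for every law }P.$$

**Theorem 1 (characterization of honest designs).** A design matches $n$ patients if and only if some probability distribution on its schedules satisfies

$$\mathbb E\,n_\sigma(j)\ge n-j,\qquad j=0,\dots,n-1.\tag{1}$$

The proof is in Appendix B.

The matching procedure draws its schedule independently of the data and uses one fixed bet per block. By Lemma 1(d), its evidence certifies a single mixed policy even when there are several blocks.

### 3.3 THE PRICE OF $m$ FREEZES

Let $a_m$ be the expected number of independent uniform $(0,1)$ variables needed for their sum to exceed $m$. Let $N_m(n)$ be the least $N$ for which the design of all schedules with at most $m$ blocks matches $n$ patients.

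**Theorem 2 (price of honesty).** For all $m,n\ge1$,

$$\frac{a_m}{a_m-1}\,n-1\;\le\;N_m(n)\;\le\;\left\lceil\frac{a_m}{a_m-1}\,n\right\rceil.$$

The proof is in Appendix C.

| Freezes | $a_m$ | Sample ratio | Efficiency $1-1/a_m$ |
|---|---|---|---|
| 1 | $e$ | 1.582 | 63.2% |
| 2 | $e^2-e$ | 1.272 | 78.6% |
| 3 | $e^3-2e^2+e/2$ | 1.176 | 85.0% |

For comparison, condition (1) shows that one split fixed in advance needs $N=2n-1$.

### 3.4 THE POWER THRESHOLD

A **level-$\alpha$ hold-out procedure with $k$ looks** fixes at most $k$ times in advance. Depending on the data, it either abstains or freezes one mixed policy $w$ at one of these times. It then applies a test to the remaining patients. This test must have level $\alpha$ under every law $Q$ with $V_Q(w)\le0$. When $k=\infty$, any time is allowed.

Define

$$c_k=\frac1{1-(1+1/k)^{-k}},\qquad c_\infty=\frac e{e-1}.$$

Thus $c_1=2$, $c_2=9/5$, $c_3=64/37$, and $c_k\downarrow c_\infty$.

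**Theorem 3 (sharp threshold for power).** Let $k\in\{1,2,\dots,\infty\}$.

(a) If $c>c_k$, there are $C,b>0$, depending only on $c,k,\eta$, with the following property. For every trial and every level-$\alpha$ drift-valid test $T$ on $n$ patients, some level-$\alpha$ hold-out procedure with $k$ looks and at most $cn$ patients satisfies

$$\Pr_P(\text{certify a beneficial policy})\ge\mathbb E_PT-C\alpha^b\qquad\text{for every law }P.$$

(b) If $c<c_k$, then for each $\alpha$ there are a trial, a sample size $n$ and a finite family $\Theta$ of laws such that, as $\alpha\to0$:

- a level-$\alpha$ drift-valid test on $n$ patients has power $1-o(1)$ throughout $\Theta$;
- every level-$\alpha$ hold-out procedure with $k$ looks and at most $cn$ patients has certification probability $o(1)$ at some law in $\Theta$.

The second bound is uniform over procedures, including those tailored to $\Theta$.

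The proofs are in Appendices D and E.

The trials in (b) have two equally likely arms, a binary outcome and equal-mass cells. No cell is harmed, and the **blinded law**, the distribution of $(X,Y)$, is the same throughout $\Theta$.

Part (a) applies at every depth of any policy hierarchy. If a drift-valid test detects a beneficial refinement at some resolution, a hold-out procedure with $cn$ patients certifies a mixture of refinements at that resolution, losing at most $C\alpha^b$ in power.

### 3.5 COMPARISON WITH ALL TESTS

When the blinded law is known, drift validity can be dropped in two settings. For binary actions, write $\tau_P(x)$ for the conditional treatment effect.

**Proposition 1 (unrestricted competitors).** Let $P_0$ be a no-effect law, and let $T$ be any test with $\mathbb E_{P_0}T\le\alpha$. Consider laws $P$ with the same blinded law as $P_0$.

(i) If the null laws are exactly the no-effect laws, the conclusion of Theorem 3(a) holds for all such $P$.

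(ii) If actions and outcomes are binary and the null laws are exactly those with $\tau\le0$, it holds for all such $P$ with $\tau_P\ge0$.

The procedure uses $P_0$, but its error control holds under every law.

The proof is in Appendix D.3.

Suppose outcomes are binary, margins are zero and all treatment rules are allowed. Then (i) applies when the baseline is the trial's randomization. With two arms, (ii) applies when the baseline treats nobody. The trials in Theorem 3(b) are of the second kind, so $c_k$ is also the exact threshold in (ii).

## 4 FREEZE WHEN THE REMAINING SAMPLE SUFFICES

The method takes any predictable bets $f_1,\dots,f_n$. They may come from Lemma 1(c) or directly from an online learner. Choose looks $t_1,\dots,t_k$ with $0=t_0<t_1<\dots<t_k=n<N$, and $\epsilon\in(0,1/2)$, such that

$$H:=\sum_{i=1}^k\frac{t_i-t_{i-1}}{N-t_i}\le1-2\epsilon.\tag{2}$$

Put $\ell=\log(1/\alpha)$ and $u=\epsilon\ell/(k+2)$.

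**Algorithm (one freeze, untouched certification sample).**

1. At look $i$, compute $W_i=\sum_{t_{i-1}<t\le t_i}\log f_t(Z_t)$ and the average $\bar f_i$ of the same bets.
2. Stop at the first look where
$$(1-\epsilon)(N-t_i)\,\frac{W_i-u}{t_i-t_{i-1}}\ge\ell+u.\tag{3}$$
If there is none, abstain.
3. Freeze the bet $f^*=\epsilon+(1-\epsilon)\bar f_i$ and the policy $w(f^*)$.
4. Certify that policy if $\prod_{t_i<t\le N}f^*(Z_t)\ge1/\alpha$.

The left side of (3) is a cautious forecast of the evidence that the remaining patients will supply.

**Theorem 4 (finite-sample guarantee).** This is a level-$\alpha$ hold-out procedure. Suppose that, under a law $P$, a test satisfies

$$T\le\alpha B\prod_{t\le n}f_t(Z_t)\quad\text{for some random }B\ge0\text{ with }\mathbb E_PB\le1.\tag{4}$$

Then the procedure certifies a beneficial policy with probability at least

$$\mathbb E_PT-(k+2)\,\alpha^{b},\qquad b=\frac{\epsilon^2}{4(k+2)\log(1/\eta)}.$$

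The proof is in Appendix D.1. It uses no normal approximation, so it also covers rare binary outcomes.

## 5 Discussion and limitations

Against drift-valid methods, the worst-case cost of honesty depends only on when and how often the analyst may freeze. Overlapping policies, unequal cell masses and unknown outcome regressions do not increase it.

The two evidence criteria have different reach. Theorems 1 and 2 hold at every sample size but concern expected log-evidence. Theorem 3 concerns power, but it is a small-level result, and the bound in Theorem 4 is vacuous at $\alpha=0.05$. We do not determine the price for power at a fixed level or with several freezes.

The main restrictions cannot simply be removed:

- **Mixing.** If $M$ equal cells share one small effect, pooling needs about $M$ times fewer patients than a hold-out certificate for a single cell.
- **Drift validity.** Cross-fitting and conditional tests need not be drift-valid. If the blinded law is unknown and competitors need be valid only for identically distributed patients, matching them requires $N\ge2n-1$ (Appendix B.3).

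Extracting bets from an arbitrary test may be computationally infeasible. Finally, we certify one net gain, so conjunctions of benefit, safety and ancestry constraints are not covered.

# SUPPLEMENTARY MATERIAL

## A BETS AND A BINARY TRIAL

### A.1 PROOF OF LEMMA 1

**(a)** The law that fixes $(X,Y)=(x,y)$ and draws $A$ from $\xi(\cdot\mid x)$ has no effect. Hence $\sum_a\xi(a\mid x)f(x,a,y)\le1$.

**(b)** The laws form a polytope. The linear program that maximizes $Pf$ over laws subject to $V_P(\pi_i)\le0$ for all $i$ is feasible and has value at most one. By duality, there are $\lambda_i\ge0$ such that

$$Pf\le1+\sum_i\lambda_iV_P(\pi_i)\quad\text{for every law }P.$$

Take $w(f)$ proportional to $\lambda$, or arbitrary if $\lambda=0$.

**(c)** Set $U_n=E$ and

$$U_{t-1}(z_{<t})=\max_{Q\text{ null}}\sum_zQ(z)\,U_t(z_{<t},z).$$

The maximizers define a drifting null under which $E$ has mean $U_0$, so $U_0\le1$. Every point has positive probability under some null law, as in (a). Thus $U_{t-1}=0$ forces $U_t=0$. With the convention $0/0=1$, the ratios $f_t=U_t/U_{t-1}$ are predictable bets, and $E=U_0\prod_tf_t(Z_t)$.

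**(d)** If $V_P(w(\bar f))\le0$, then $P\bar f\le1$ by (b). The arithmetic–geometric mean inequality gives $\prod_tPf_t\le1$. The integrand in (d) is therefore almost surely at most $\prod_t\big(f_t(Z_t)/Pf_t\big)$, where a factor with $Pf_t=0$ is read as zero. This product has mean at most one. □

### A.2 THE TRIAL USED IN BOTH LOWER BOUNDS

Take binary actions and outcomes with $\xi=1/2$. Allow all treatment rules, with zero margins and a baseline that treats nobody. A mixed policy is then a function $\pi(x)\in[0,1]$, with gain $\mathbb E[\pi(X)\tau_P(X)]$.

Put $S=(2A-1)(2Y-1)$. Under any law, $\mathbb E[S\mid X]=\tau_P(X)$. Hence $1+h(X)S$ is a bet whenever $0\le h\le1$.

Let $X$ be uniform on a finite set, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for its $L^2$ inner product and norm. Define

$$P_\tau(A=a,Y=y\mid X)=\tfrac14\big(1+(2a-1)(2y-1)\tau(X)\big).$$

This law has treatment effect $\tau$, and its blinded law does not depend on $\tau$.

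The KL divergence between signs with means $y$ and $y'$ is $\int_{y'}^y(y-x)(1-x^2)^{-1}dx$. Therefore, uniformly as $\|\tau\|_\infty,\|\tau'\|_\infty\to0$, the log-likelihood ratio $\Lambda=\log(dP_\tau/dP_{\tau'})$ satisfies

$$P_\tau\Lambda=\left(\tfrac12+o(1)\right)\|\tau-\tau'\|^2,\qquad P_\tau\Lambda^2=O(\|\tau-\tau'\|^2).\tag{5}$$

The second estimate follows from $|\Lambda|=O(|\tau(X)-\tau'(X)|)$.

For a frozen policy $\pi$, put $v=\pi/\|\pi\|$, with $v=0$ if $\|\pi\|=0$. Define

$$\tau^\pi=\tau-\langle v,\tau\rangle v.$$

Under $P_{\tau^\pi}$, the policy $\pi$ has zero gain. Since $\tau^\pi$ is an orthogonal projection of $\tau$, we have $\|\tau^\pi\|_\infty^2\le\sum_x\tau(x)^2$. So (5) applies to $(\tau,\tau^\pi)$, uniformly in $\pi$, whenever $\sum_x\tau(x)^2\to0$. Also $\|\tau-\tau^\pi\|=|\langle v,\tau\rangle|$.

Finally, suppose $\tau=\sum_j\tau_j$, with the $\tau_j$ supported on disjoint sets $C_j$. Put $\rho_j=\|v\mathbf 1_{C_j}\|^2\in[0,1]$. For every $t$, Cauchy–Schwarz gives

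$$|\langle v,\tau\rangle|\le\Big(\sum_{j\le t}\|\tau_j\|^2\Big)^{1/2}+\sum_{j>t}\|\tau_j\|\sqrt{\rho_j}.\tag{6}$$

## B PROOF OF THE DESIGN CHARACTERIZATION

### B.1 SUFFICIENCY

Draw the schedule from the distribution in (1), independently of the data. Let $\nu(t)$ be the expected length of the block frozen at time $t$, counting zero if there is none. Condition (1) says that $\sum_{t\ge j}\nu(t)\ge n-j$.

For $j=n-1,n-2,\dots,0$, remove one unit of mass from $\nu$ on $\{t\ge j\}$. This is possible because earlier steps removed only $n-j-1$ units. Write $\nu(t)p(t,j)$ for the mass removed from $t$ at step $j$. Then

$$\sum_jp(t,j)\le1,\qquad\sum_t\nu(t)p(t,j)=1,\qquad p(t,j)=0\text{ for }j>t.$$

Take the bets of Lemma 1(c). At a freeze at time $t$, choose $f_{j+1}$ with probability $p(t,j)$, and otherwise choose the constant $1$. The chosen bet $f$ is known at time $t$, since $j\le t$. Freeze $w(f)$ and multiply the values of $f$ over the block. This procedure is honest by Lemma 1(b).

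For every $i>j$, the mean of $\log f_{j+1}(Z_i)$ equals that of $\log f_{j+1}(Z_{j+1})$. These means are well defined because bets are bounded above. Hence

$$\mathbb E_P\log F=\sum_{j,t}\nu(t)p(t,j)\,\mathbb E_P\log f_{j+1}(Z_{j+1})=\sum_{t\le n}\mathbb E_P\log f_t(Z_t)\ge\mathbb E_P\log E.$$

### B.2 NECESSITY

Suppose no distribution satisfies (1). Separate the convex hull of the vectors $(n_\sigma(j))_j$ from the set $\{x:x_j\ge n-j\text{ for all }j\}$. This gives $\gamma_0,\dots,\gamma_{n-1}\ge0$ with

$$\max_\sigma\sum_j\gamma_jn_\sigma(j)<\sum_j\gamma_j(n-j).\tag{7}$$

We build a trial in which a signal of strength $\gamma_j$ becomes usable after exactly $j$ patients.

**Construction.** Let $q$ be a large prime. For $j=0,\dots,n-1$, draw independent uniform polynomials $p_j$ of degree at most $j$ over $\mathbb F_q$. They index the unknown law. A patient's covariate is

$$X=(U,p_0(U),\dots,p_{n-1}(U),I,R),$$

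where $U,I,R$ are independent and uniform on $\{1,\dots,\lfloor\sqrt q\rfloor\}$, $\{0,\dots,n-1\}$ and $\mathbb F_q$.

Use the trial of Appendix A.2 with $\tau=\sum_j\tau_j$, where

$$C_j=\{I=j,\ R=p_j(0)\},\qquad\tau_j=d\sqrt{2nq\gamma_j}\;\mathbf 1_{C_j}.$$

Thus $\frac12\|\tau_j\|^2=d^2\gamma_j$. Below, $o(1)$ refers to $d\to0$ with $q$ fixed. Constants in $O(\cdot)$ depend only on $n,N,\gamma$. Expectations include the random polynomials.

**The competitor.** Suppose $U_1,\dots,U_{j+1}$ are distinct. For each $i\le j$, interpolate $p_i$ from the first $i$ patients and patient $j+1$. Then bet $1+S\sum_{i\le j}\tau_i(X)$ on patient $j+1$. If the values are not distinct, bet $1$.

For small $d$, these are predictable bets of the form $1+h(X)S$ with $0\le h\le1$. Their product $E$ is therefore drift-valid. Collisions have probability $O(q^{-1/2})$ and are independent of the variables $(I,R,S)$. By (5),

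$$\mathbb E\log E\ge d^2\Big(\sum_j\gamma_j(n-j)-O(q^{-1/2})-o(1)\Big).\tag{8}$$

**Honest procedures.** Let $\pi$ be the policy frozen at time $t$, with $\pi=0$ if there is no freeze then. Fix $j>t$, and write $p(u)=(p_0(u),\dots,p_{n-1}(u))$. With $0/0=0$,

$$\rho_j\le\sum_{u\le\sqrt q}\frac{\pi(u,p(u),j,p_j(0))^2}{\sum_{r\in\mathbb F_q}\pi(u,p(u),j,r)^2}.$$

First suppose $d=0$. The first $t$ patients and $p(u)$ reveal at most $j$ values of $p_j$, all at nonzero points. Given this information, $p_j(0)$ is uniform. Each summand therefore has mean at most $1/q$.

As $d\to0$, the joint law of the polynomials and the data converges in total variation to its law at $d=0$. Since $\rho_j\le1$, we obtain $\mathbb E\rho_j\le q^{-1/2}+o(1)$, uniformly over procedures.

The statistic of a block of length $L$ has mean at most one under $P_{\tau^\pi}$. By Jensen's inequality, its conditional expected logarithm under $P_\tau$ is at most $L\,\mathrm{KL}(P_\tau\|P_{\tau^\pi})$. By (5) and (6), this is at most

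$$Ld^2\Big(\sum_{j\le t}\gamma_j+O\Big(\sum_{j>t}\sqrt{\rho_j}\Big)+o(1)\Big).$$

Summing over blocks gives

$$\mathbb E\log F\le d^2\Big(\max_\sigma\sum_j\gamma_jn_\sigma(j)+O(q^{-1/4})+o(1)\Big).\tag{9}$$

Choose $q$ large and then $d$ small. By (7)–(9), every honest procedure following the design has $\mathbb E_P\log F<\mathbb E_P\log E$ for some choice of polynomials. □

### B.3 WITHOUT DRIFT VALIDITY

Take $\gamma_{n-1}=1$ and all other $\gamma_j=0$. When $U_1,\dots,U_n$ are distinct, decode $\tau$ from all $n$ covariates and set $E=\prod_{t\le n}(1+\tau(X_t)S_t)$. Otherwise set $E=1$.

Conditioning on the covariates shows that $\mathbb E_QE\le1$ under every fixed null law $Q$. Also $\mathbb E\log E\ge d^2(n-O(q^{-1/2})-o(1))$. By (9), matching this requires $n_\sigma(n-1)\ge n$ for some schedule. Hence $N\ge2n-1$.

## C PROOF OF THE PRICE OF $m$ FREEZES

For $u\ge0$, let $a(u)$ be the expected number of uniforms needed for their sum to exceed $u$. Put $a(u)=0$ for $u<0$. Conditioning on the first uniform gives

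$$a(u)=1+\int_{u-1}^ua(y)\,dy,\qquad u\ge0.\tag{10}$$

On $[0,\infty)$, the function $a$ is continuous and increasing, with $a(0)=1$ and $a(m)=a_m$. Put $D=N-n$.

### C.1 UPPER BOUND

Suppose $N\ge na_m/(a_m-1)$, which is equivalent to $N\le Da_m$. Draw $U$ uniformly from $(0,1)$ and put

$$r_i=\min\{\lceil D\,a(U+i-1)\rceil,\,N\},\qquad i=1,\dots,m.$$

Freeze at the distinct times $N-r_i$. Run each block until the next freeze or the end of the trial. Then $n_\sigma(j)$ is the largest $r_i$ not exceeding $N-j$, or zero if there is none.

Fix $j<n$. Since $D<N-j\le Da_m$, we can write $N-j=Da(u)$ with $0\le u\le m$. Let $y$ be the point of $U+\mathbb Z$ in $(u-1,u]$. It is uniform on that interval.

If $y\ge0$, then $y=U+i-1$ for some $i\le m$, and $Da(y)\le r_i\le N-j$. If $y<0$, then $a(y)=0$. In both cases $n_\sigma(j)\ge Da(y)$. By (10),

$$\mathbb E\,n_\sigma(j)\ge D\,(a(u)-1)=n-j.$$

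Theorem 1 now gives the upper bound.

### C.2 LOWER BOUND

Suppose (1) holds for a random schedule with at most $m$ blocks. Taking $j=0$ shows that $D\ge0$. Let the $r_i$ be the numbers of patients remaining at its freezes. Let $r(x)$ be the largest $r_i\le x$, or zero if there is none.

Since $n_\sigma(j)\le r(N-j)$, we have $\mathbb E\,r(x)\ge x-D$ for integers $0\le x\le N$. Hence, with $D'=D+1$,

$$\mathbb E\,r(x)\ge x-D'\qquad\text{for real }0\le x<N+1.\tag{11}$$

Let $\mu$ be the mean counting measure of the $r_i$, with an atom added at zero so that its total mass is $m$. Define its quantile function by

$$\chi(u)=\inf\{x\ge0:\mu[0,x]\ge u\},\qquad u\le m,$$

and put $\Psi(u)=\int_{u-1}^u\chi$. Both functions are nondecreasing.

On $(0,x]$, the law of $r(x)$ is dominated by $\mu$ and has mass at most one. Its mean is therefore at most the first moment of the highest unit of $\mu$-mass in $[0,x]$. That is,

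$$\mathbb E\,r(x)\le\Psi(\mu[0,x]).\tag{12}$$

If $x<\chi(u)$, then $\mu[0,x]<u$. So (11) and (12) give

$$\chi(u)\le D'+\int_{u-1}^u\chi,\qquad0\le u\le m.$$

By (10), the bounded function $\delta=(\chi-D'a)_+$ satisfies $\delta(u)\le\int_0^u\delta$. Gronwall's inequality gives $\delta=0$, so $\chi\le D'a$.

Now let $x\uparrow N+1$ in (11) and (12):

$$N+1\le D'+\Psi(m)\le D'a_m=(N+1-n)\,a_m.$$

Rearranging gives $N\ge na_m/(a_m-1)-1$. □

## D UPPER BOUNDS FOR POWER

### D.1 PROOF OF THEOREM 4

If $V_Q(w(f^*))\le0$, then $Qf^*\le1$ by Lemma 1(b). Markov's inequality shows that the final test has level $\alpha$.

For power, put $L=1/\eta\ge2$ and $s=\epsilon/(4\log L)$. Then $2s\le\epsilon$ and $e^{-su}=\alpha^b$.

**Lemma D.1.** For $0\le x\le L$ and $y=\epsilon+(1-\epsilon)x$,

$$y^{-s}\le1-(1-\epsilon)(x^s-1).$$

**Proof.** Equality holds at $x=1$. The derivative of $y^{-s}+(1-\epsilon)x^s$ has the sign of $y^{1+s}-x^{1-s}$. It suffices to show that this quantity is nonnegative below $1$ and nonpositive above $1$.

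For $x\le1$, we have $y\ge x^{1-\epsilon}$ and $(1-\epsilon)(1+s)\le1-s$. So $y^{1+s}\ge x^{1-s}$.

For $1\le x\le L$, note that $\log y$ is convex in $\log x$ and vanishes at $x=1$. At $x=L$,

$$\log y=\log L+\log\big(1-\epsilon(1-1/L)\big)\le\log L-\epsilon/2=(1-2s)\log L.$$

Hence $y\le x^{1-2s}$ on $[1,L]$, and $y^{1+s}\le x^{1-s}$. □

Define $G(f)=(Pf^s-1)/s$, which is concave in $f$. We bound three sources of loss.

**The forecast is rarely too high.** Since $Pf^s\le e^{sG(f)}$, the product of the factors $f_t(Z_t)^se^{-sG(f_t)}$ over $(t_{i-1},t_i]$ has mean at most one. By Markov's inequality and concavity,

$$W_i\le(t_i-t_{i-1})\,G(\bar f_i)+u\tag{13}$$

holds for all $i$, except with probability $ke^{-su}$.

**A justified freeze usually certifies.** Suppose the procedure freezes at look $i$ and (13) holds there. Both events are determined by the first $t_i$ patients. By (3),

$$(1-\epsilon)(N-t_i)\,G(\bar f_i)\ge\ell+u.$$

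In particular, $G(\bar f_i)>0$. Jensen's inequality gives $P\bar f_i>1$. Thus $Pf^*>1$, and the frozen policy is beneficial.

By Lemmas 1(a) and D.1, $P(f^*)^{-s}\le\exp\{-s(1-\epsilon)G(\bar f_i)\}$. The conditional probability of failing the final test is therefore at most

$$e^{s\ell}\big(P(f^*)^{-s}\big)^{N-t_i}\le e^{-su}.$$

**The competitor rarely rejects without a freeze.** If (3) fails at every look, then (2) gives

$$\sum_iW_i<ku+\frac{H(\ell+u)}{1-\epsilon}\le(1-\epsilon)\ell+(k+1)u=\ell-u.$$

On this event, (4) gives $T\le Be^{-u}$. Hence $\Pr_P(\text{freeze})\ge\mathbb E_PT-e^{-u}$.

The three losses sum to at most $(k+2)e^{-su}$. □

### D.2 PROOF OF THEOREM 3(a)

If $k=\infty$, replace it by a finite $k$ with $c_k<c$. Lemma 1(c) gives (4) with $B=1$. Take

$$N=\lfloor cn\rfloor,\qquad t_i=\big\lfloor cn\big(1-(1-1/c)^{i/k}\big)\big\rfloor.$$

Then $t_0=0$ and $t_k=n$. As $n\to\infty$,

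$$H\to h_k\!\left(\frac c{c-1}\right),\qquad\text{where }h_k(y)=k(y^{1/k}-1).$$

This limit is below one exactly when $c>c_k$. So (2) holds for some $\epsilon>0$ and all $n>n_0$, where $\epsilon$ and $n_0$ depend only on $c$ and $k$. Theorem 4 applies to these $n$.

For $n\le n_0$, inequality (4) and Lemma 1(a) give $\mathbb E_PT\le\alpha\eta^{-n_0}$. Abstaining then suffices, after enlarging $C$. □

### D.3 PROOF OF PROPOSITION 1

Appendix D.2 uses only (4). It therefore suffices to establish (4) for $T$, or for a test at least as powerful on the laws considered.

**(i)** Define

$$U_t=\mathbb E_{P_0}[T\mid Z_1,\dots,Z_t],\qquad\bar U_t=\mathbb E_{P_0}[T\mid Z_1,\dots,Z_{t-1},X_t,Y_t].$$

Put $f_t=U_t/\bar U_t$ and $B=\prod_t\bar U_t/U_{t-1}$, with $0/0=1$. Set $f_t=1$ when the history or the new point lies outside the support of $P_0$.

A law $P$ with the same blinded law is absolutely continuous with respect to $P_0$. Under $P$, each factor of $B$ has conditional mean one. Thus $\mathbb E_PB=1$, and $T=U_0B\prod_tf_t(Z_t)$ almost surely, with $U_0\le\alpha$.

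Moreover, $\sum_a\xi(a\mid x)f_t(x,a,y)=1$ for all $(x,y)$. So $f_t$ has mean one under every no-effect law and is a bet.

**(ii)** Consider the tests $T'$ with $\mathbb E_{P_0}T'\le\alpha$ that are at least as powerful as $T$ on the laws in (ii). They form a nonempty compact set. Choose one that maximizes $\mathbb E_{P_0}[T'\sum_t\mathbf 1\{A_t=Y_t\}]$.

We claim that, on the support of $P_0$, changing one action from $A_t\ne Y_t$ to $A_t=Y_t$ never decreases $T'$. If it did, replace the two values of $T'$ by their $P_0$-weighted average. This preserves size and strictly increases the objective. It does not reduce power, because $\tau_P\ge0$ implies

$$P(A=Y\mid X,Y)\ge P_0(A=Y\mid X,Y).$$

This contradicts the choice of $T'$.

Now apply the construction in (i) to $T'$, and write $\xi_x=\xi(1\mid x)$. By the claim,

$$f_t(x,a,y)=1+\lambda(x,y)(a-\xi_x),\qquad\text{with }\lambda(x,1)\ge0\ge\lambda(x,0).$$

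For any law $Q$,

$$\mathbb E_Q[f_t\mid X=x]=1+\xi_x(1-\xi_x)\big(\lambda(x,1)-\lambda(x,0)\big)\tau_Q(x).$$

This is at most one when $\tau_Q\le0$, so $f_t$ is a bet. □

## E LOWER BOUND FOR POWER

We prove Theorem 3(b). We may assume $1<c<c_k$. Put $h_\infty=\log$. Then $h_k(c/(c-1))>1$, so we can fix an integer $K\ge2$ with

$$h_k\!\left(\frac{Kc+2}{Kc+2-K}\right)>1.$$

### E.1 A HARD LEARNING CURVE FOR EVERY SET OF LOOKS

**Lemma E.1.** There is $\epsilon>0$ with the following property. For each $J\subseteq\{0,\dots,K-1\}$ with $|J|\le k$, there are $\gamma^J_0,\dots,\gamma^J_{K-1}\ge0$, with partial sums $g^J_j$, such that

$$\sum_i\gamma_i^J\Big(1-\frac iK\Big)\ge1+\epsilon,\qquad\Big(c-\frac{j-1}K\Big)g^J_j\le1-\epsilon\quad(j\in J).\tag{14}$$

**Proof.** There are finitely many $J$, so strict inequalities with $\epsilon=0$ suffice. If $K-1\notin J$, take $\gamma_{K-1}=2K$ and all other terms zero.

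Otherwise write $J=\{j_1<\dots<j_r=K-1\}$. Put $j_0=-1$ and $x_i=Kc+1-j_i$. For $j_{i-1}<j\le j_i$, set $g_j=\theta K/x_i$, where $0<\theta<1$. This sequence is nondecreasing, and the second expression in (14) equals $\theta$.

The first expression equals

$$\frac1K\sum_jg_j=\theta\sum_{i=1}^r\Big(\frac{x_{i-1}}{x_i}-1\Big)\ge\theta\,h_r(x_0/x_r)\ge\theta\,h_k(x_0/x_r).$$

Here we used the arithmetic–geometric mean inequality and the fact that $h_r$ decreases in $r$. By the choice of $K$, the last quantity exceeds one for $\theta$ close to one. □

### E.2 THE TRIAL AND THE COMPETITOR

Let $\ell=\log(1/\alpha)\to\infty$. For every pair $(J,i)$ with $\gamma_i^J>0$, create a separate group of

$$M_{J,i}=\big\lceil\exp(\gamma_i^J\ell\,i/K)\big\rceil$$

cells. Let $M$ be the total number of cells, and give them equal mass. Put $n=KM\lceil\ell\rceil^2$, and use the trial of Appendix A.2.

A landscape $\tau=\sum_i\tau_i$ in $\Theta_J$ has one beneficial cell in each group $(J,i)$, with effect $\sqrt{2M\gamma_i^J\ell/n}$. All other effects are zero. Thus

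$$\tfrac n2\|\tau_i\|^2=\gamma_i^J\ell,\qquad\sum_x\tau(x)^2=O(1/\ell).$$

Let $\Theta=\bigcup_J\Theta_J$.

Define $E$ by averaging $\prod_{t\le n}(1+\tau(X_t)S_t)$ uniformly over $\Theta_J$ and then uniformly over $J$. This is a drift-valid e-value, so $T=\mathbf 1\{E\ge1/\alpha\}$ is drift-valid at level $\alpha$.

Under $\tau\in\Theta_J$, keep only the true term of the average. By (5) and Chebyshev's inequality,

$$\log E\ge\ell\sum_i\gamma_i^J-\sum_i\log M_{J,i}-o_P(\ell).$$

By (14), this is at least $(1+\epsilon)\ell-o_P(\ell)$. So $T$ has power $1-o(1)$ throughout $\Theta$.

### E.3 EVERY HOLD-OUT PROCEDURE FAILS

Fix a procedure with $k$ looks and $N\le cn$ patients. Put $j(t)=\min\{\lceil Kt/n\rceil,K-1\}$, and let $J$ be the image of its looks under this map. Draw $\tau$ uniformly from $\Theta_J$, and drop the superscript $J$. Let $\hat t$ be the freeze time and $\pi$ the frozen policy.

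**Late signals are not found.** Fix $i\ge1$ with $\gamma_i>0$. If $i>j(\hat t)$, then $\hat t\le n_i:=(i-1)n/K$. Let $\rho_i$ be as in (6), for the beneficial cell of group $i$. The event

$$\mathcal B_i=\{\hat t\le n_i,\ \rho_i>1/\ell\}$$

depends on the data only through the first $n_i$ patients.

Suppose the data were generated with $\tau_i$ removed. The chosen cell of group $i$ would then be independent of $\pi$. At most $\ell$ cells carry more than $1/\ell$ of the squared norm of $v$. So $\mathcal B_i$ would have probability at most $\ell/M_{J,i}$.

By (5), the log-likelihood ratio of $P_\tau$ to $P_{\tau-\tau_i}$ on $n_i$ patients is $\gamma_i\ell(i-1)/K+o_P(\ell)$ under $P_\tau$. Changing measure gives

$$\Pr(\mathcal B_i)\le\exp\!\Big(\frac{\gamma_i\ell(i-\frac12)}K\Big)\frac\ell{M_{J,i}}+o(1)\le\ell\,e^{-\gamma_i\ell/(2K)}+o(1)=o(1).$$

**Early signals are too weak.** Suppose a freeze occurs and none of the events $\mathcal B_i$ does. By (6),

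$$\tfrac n2\langle v,\tau\rangle^2\le\big(g_{j(\hat t)}+o(1)\big)\ell.$$

Also $N-\hat t\le\big(c-(j(\hat t)-1)/K\big)n$.

Condition on $\tau$ and on everything up to the freeze. Consider the log-likelihood ratio of $P_\tau$ to $P_{\tau^\pi}$ on the remaining patients. By (5) and (14), its mean is at most $(1-\epsilon+o(1))\ell$, and its variance is $O(\ell)$.

The final test has level $\alpha$ under $P_{\tau^\pi}$. Its conditional rejection probability under $P_\tau$ is therefore at most

$$\alpha\,e^{(1-\epsilon/2)\ell}+o(1)=\alpha^{\epsilon/2}+o(1).$$

All error terms are uniform over procedures. The certification probability, averaged over $\Theta_J$, is thus $o(1)$. Hence it is $o(1)$ at some law in $\Theta$. □
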